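# How far from concave must an optimal ROC curve be?

Claude

*Autonomous unpublished manuscript*

This paper asks whether some model space lets the weighted method recover its optimal ROC curve under every distribution, and, if none does, how close a model space can come. We show that among nontrivial model spaces of VC dimension at most $d$, the smallest worst-case gap is exactly $1/(d+1)$, and that unions of intervals attain it. We also show that over any Donsker model space, the weighted method typically reaches only a null set of false positive rates. The results and their practical implications come first, followed by the supporting lemmas and the proofs.

## A Setting and earlier work

In this section, we formulate the question and relate it to what is known.

A *distribution* is a pair $(P_-,P_+)$ of class-conditional laws on $\mathbb R^p$, both having Lebesgue densities. A *model space* $\mathcal H$ is a set of measurable classifiers with values in $\{-1,1\}$. The *error pair* of $h$ is $(\mathrm{FPR}(h),\mathrm{FNR}(h))$, where $\mathrm{FNR}=1-\mathrm{TPR}$. Let

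$$E(\mathcal H)=\mathrm{cl}\{(u,v)\in\mathbb R^2: u\ge \mathrm{FPR}(h),\ v\ge \mathrm{FNR}(h)\text{ for some }h\in\mathcal H\}.$$

Up to closure and the reflection $v\mapsto1-v$, the Pareto frontier of $E(\mathcal H)$ is the optimal ROC curve $\gamma(\mathcal H)$ of Liu and Zhu [2022]. The constrained method targets this frontier. The weighted method with 0/1 loss solves

$$\underset{h\in\mathcal H}{\text{minimize}}\quad w\,\mathrm{FPR}(h)+(1-w)\,\mathrm{FNR}(h),\qquad w\in[0,1], \tag{1}$$

where the class priors have been absorbed into $w$. Once its solutions are joined by line segments, it targets the frontier of $\mathrm{conv}\,E(\mathcal H)$. This is also the performance of randomized choices from $\mathcal H$ [Provost and Fawcett, 2001].

Liu and Zhu [2022, Corollary S4 and Theorem S4] prove that the two targets agree over the space $\mathcal H_a$ of all classifiers. They give one numerical example of a smaller space where the targets differ. This leaves open whether a better-designed small space would avoid the problem.

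**Definition 1.** A pair $(\varepsilon_-,\varepsilon_+)$ of nonnegative numbers is a *tolerance* for $\mathcal H$ if, under every distribution,

$$\mathrm{conv}\,E(\mathcal H)+(\varepsilon_-,\varepsilon_+)\subseteq E(\mathcal H).$$

The *gap* $\Delta(\mathcal H)$ is the least $\varepsilon$ such that $(\varepsilon,\varepsilon)$ is a tolerance. The *vertical gap* $\Delta_0(\mathcal H)$ is the least $\varepsilon$ such that $(0,\varepsilon)$ is a tolerance.

Thus $\Delta$ is the worst-case Hausdorff distance, in the maximum norm, between $E(\mathcal H)$ and its convex hull. Likewise, $\Delta_0$ is the worst-case duality gap of the Neyman–Pearson problem over $\mathcal H$.

Let $d(\mathcal H)$ be the supremum of the number of disjoint sets of positive Lebesgue measure on which $\mathcal H$ realizes every assignment of constant labels. It is at most the VC dimension. We call $\mathcal H$ *nontrivial* if $d(\mathcal H)\ge1$, that is, if two of its members disagree on a set of positive measure.

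That $\Delta(\mathcal H_a)=0$ goes back to Lyapunov's convexity theorem [Dvoretzky et al., 1951]. For smaller spaces, the closest work we know is Chamon et al. [2023], who bound the duality gap from above by how well the model approximates a richer class with no gap. Rahimi et al. [2026] study constrained learning over classes of unbounded capacity, with distribution-dependent sample sizes. Cotter et al. [2019] remove randomization by leaving $\mathcal H$. Gaps that shrink with the number of components are classical for separable programs [Aubin and Ekeland, 1976], as are versions of Lyapunov's theorem that count intervals [Stromquist and Woodall, 1985]. We know of no earlier lower bound that holds for every model space of a given dimension.

## B The smallest gap at a given dimension

In this section, we determine which tolerances are possible at each dimension. All proofs are in Section F.

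Our first result finds a step in the optimal ROC curve of every nontrivial model space of finite dimension.

**Theorem 1.** *Suppose that $1\le d(\mathcal H)\le d$, and let $\varepsilon\in(0,1)$. There are positive integers $k_-,k_+$ with $k_-+k_+\le d+1$ and $|k_--k_+|\le1$, and a distribution, such that*

*(i) $(1/k_-,0)$ and $(0,1/k_+)$ are error pairs of members of $\mathcal H$;*

*(ii) every $h\in\mathcal H$ has $\mathrm{FPR}(h)\ge(1-\varepsilon)/k_-$ or $\mathrm{FNR}(h)\ge(1-\varepsilon)/k_+$.*

The distribution has densities, so the step is not caused by atoms.

We next describe model spaces that suffer nothing worse than such a step. Fix $\sigma\in\{-1,1\}$. For a *cut vector* $-\infty\le t_1\le\dots\le t_d\le\infty$, put

$$h_t(x)=\sigma(-1)^{\#\{j:\,t_j<x_1\}},$$

and let $\mathcal I_d^\sigma$ be the set of these classifiers. For example, $\mathcal I_{2k}^{-1}$ consists of the unions of at most $k$ intervals in the first coordinate.

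Both $d(\mathcal I_d^\sigma)$ and the VC dimension of $\mathcal I_d^\sigma$ equal $d$. On $d+1$ ordered points, the space misses the alternating labelling that starts with $-\sigma$.

**Theorem 2.** *Let $d\ge1$, and let $k_-$ and $k_+$ count the negative and positive labels in that missing labelling. Then $(\varepsilon_-,\varepsilon_+)$ is a tolerance for $\mathcal I_d^\sigma$ whenever*

$$k_-\varepsilon_-+k_+\varepsilon_+\ge1 .$$

*Moreover, $\mathrm{conv}\,E(\mathcal I_d^\sigma)\subseteq E(\mathcal I_{d+2}^\sigma)$ under every distribution.*

Theorem 2 makes no assumption on how well intervals approximate the Bayes classifiers. Its last claim says that one extra interval does everything that randomization can do. Together, the two theorems answer our question.

**Corollary 1.** *Let $d\ge1$. Some nontrivial model space of VC dimension at most $d$ has tolerance $(\varepsilon_-,\varepsilon_+)$ if and only if*

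$$\Big\lceil\frac{d+1}2\Big\rceil\max(\varepsilon_-,\varepsilon_+)+\Big\lfloor\frac{d+1}2\Big\rfloor\min(\varepsilon_-,\varepsilon_+)\ge1. \tag{2}$$

*In particular, over these model spaces,*

$$\min_{\mathcal H}\Delta(\mathcal H)=\frac1{d+1},\qquad \min_{\mathcal H}\Delta_0(\mathcal H)=\frac1{\lfloor d/2\rfloor+1}.$$

Hence no nontrivial model space is both learnable in the distribution-free sense and free of a duality gap.

A small gap requires a large dimension, which in turn causes overfitting. To quantify this, draw $n$ observations from each class, and let $\hat E_n(\mathcal H)$ be the empirical version of $E(\mathcal H)$. The weighted method reports $\mathrm{conv}\,\hat E_n(\mathcal H)$, and its worst-case error is

$$r_n(\mathcal H)=\sup_{P_-,P_+}\mathbb E\,\mathrm{dist}\big(\mathrm{conv}\,\hat E_n(\mathcal H),\,E(\mathcal H)\big).$$

Here dist is the Hausdorff distance in the maximum norm, and the expectation is an outer expectation if necessary.

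**Corollary 2.** *There is an absolute constant $C$ such that, for $n\ge64$,*

$$\tfrac18\,n^{-1/3}\le\inf_{\mathcal H\text{ nontrivial}}r_n(\mathcal H)\le Cn^{-1/3}.$$

The lower bound holds even though $\mathcal H$ may depend on $n$. By comparison, the constrained estimate $\hat E_n(\mathcal H)$ has error $O(n^{-1/2})$ over any fixed, suitably measurable VC class.

## C Weighted method under a typical distribution

In this section, we show that the failure is not confined to specially built distributions, or to spaces of finite dimension.

Fix $P_-$. Let $\mathcal P$ be the set of probability measures that are absolutely continuous with respect to $P_-$. It is a complete metric space under total variation.

**Theorem 3.** *Suppose that $\mathcal H$ has finite VC dimension or is a $P_-$-Donsker class. For all $P_+$ in a dense $G_\delta$ subset of $\mathcal P$, the set*

$$\{\mathrm{FPR}(h): h\text{ solves (1) for some }w\in[0,1]\}$$

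*is contained in a compact set of Lebesgue measure zero.*

Some restriction on $\mathcal H$ is needed, because this set is all of $[0,1]$ for $\mathcal H_a$. A one-dimensional prototype of the theorem is that Brownian motion touches its concave majorant only on a null set [Groeneboom, 1983].

To see how much is missed, let $\mathcal H=\{\mathrm{Sign}(f-c):f\in\mathcal F,\ c\in\mathbb R\}$ satisfy the hypothesis, with each $f(X)$ having a continuous law under $P_-$. Linear classifiers are an example. On another dense $G_\delta$ set, $P_+$ is equivalent to $P_-$. Lowering a threshold to raise FPR by a given amount then raises TPR by an amount bounded away from zero. So the best TPR is strictly increasing in the permitted FPR, and every false positive rate occurs on the frontier of $E(\mathcal H)$. For a typical $P_+$, the weighted method misses almost all of these points.

## D Practical issues

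In this section, we comment on the use and the limits of these results.

First, changing the loss does not remove the gap. If a convex set is within distance $\varepsilon$ of $E(\mathcal H)$, then $\mathrm{conv}\,E(\mathcal H)$ is within $2\varepsilon$ of $E(\mathcal H)$. Any method that reports a concave curve therefore has worst-case error at least $1/(2d+2)$ over a nontrivial space of dimension $d$. This includes the convexified weighted method with any surrogate loss.

Second, a large dimension is necessary for a small gap but not sufficient. Take linear classifiers in $\mathbb R^p$, with $P_+$ standard Gaussian and $P_-$ uniform on a shrinking ball around the origin. In the limit, the frontier consists of $(0,1/2)$ and $(1,0)$. Hence $\Delta\ge1/3$ for every $p$.

Finally, Theorem 3 concerns perturbations that are small in total variation. They need not be small in a norm that controls derivatives of the densities. We do not know whether the Donsker assumption can be weakened to the Glivenko–Cantelli property.

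## E Supporting Lemmas

In this section, we prove four lemmas. The first is used for Theorem 1, the second for Theorem 2, and the last two for Theorem 3.

Lemma 1 adapts the indiscernible sequences of model theory to sets of positive measure. The use of alternation along such sequences also comes from that subject [see Simon, 2015]. A *word* is a finite sequence of labels.

**Lemma 1.** *Let $\mathcal H$ be nontrivial and $\ell\ge1$. There are disjoint bounded sets $A_1,\dots,A_\ell$ of positive measure and a set $\mathcal L$ of words with the following property. For all $j_1<\dots<j_r$ and every word $\omega$ of length $r$, these statements are equivalent:*

*(i) $\omega\in\mathcal L$;*

*(ii) some $h\in\mathcal H$ equals $\omega_i$ throughout $A_{j_i}$, for every $i$;*

*(iii) some $h\in\mathcal H$ equals $\omega_i$ on a subset of $A_{j_i}$ of positive measure, for every $i$.*

*Moreover, $\mathcal L$ contains the constant words of length at most $\ell$ and is closed under deleting letters.*

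**Proof of Lemma 1.** Choose a bounded set of positive measure on which one member of $\mathcal H$ is identically $1$ and another is identically $-1$. Split it into a large finite number of cells of positive measure.

Go once through all pairs consisting of an index tuple and a word of the same length. Whenever (iii) holds for the current cells, replace the cells involved by the subsets that witness it. Shrinking cells preserves (ii), and it cannot make (iii) true if it was false. At the end, (ii) and (iii) are therefore equivalent.

Colour each $r$-tuple of cells by the set of words that satisfy (ii) on it. Apply Ramsey's theorem successively for $r=1,\dots,\ell$. If the initial number of cells was large enough, we obtain $\ell$ cells on which the colour depends only on $r$. Let $\mathcal L$ be the union of these colours. The last two claims follow from (ii). ∎

The next proof uses exchanges of the kind familiar from Monge path problems [Aggarwal et al., 1994] and discrete convexity [Murota, 2003]. A *path* is a one-parameter family of classifiers whose error pairs vary continuously.

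**Lemma 2.** *Let $R=a\,\mathrm{FPR}+b\,\mathrm{FNR}$ with $a,b\ge0$, and let $R_d$ be its minimum over $\mathcal I_d^\sigma$. Any two minimizers are joined by*

*(i) a path in $\mathcal I_d^\sigma$ along which $R\le 2R_d-R_{d+2}$;*

*(ii) a path in $\mathcal I_{d+2}^\sigma$ along which $R\le R_d$.*

**Proof of Lemma 2.** We have

$$R(h_t)=\text{const}+\sum_{j=1}^d(-1)^jF(t_j),\qquad F(z)=\sigma\,(aP_--bP_+)\{x:x_1>z\}. \tag{3}$$

Since $F$ is continuous on $[-\infty,\infty]$, the minimum is attained.

Let $s$ and $t$ be minimizing cut vectors. By (3), the risks of their coordinatewise minimum and maximum sum to $2R_d$, so both are minimizers. Passing through the coordinatewise minimum, we may assume that $s\le t$.

Put $u_j=\min(t_j,s_{j+2})$ and $u'_j=\max(s_j,t_{j-2})$, with $s_j=\infty$ for $j>d$ and $t_j=-\infty$ for $j<1$. Both are cut vectors. Together they use each entry of $s$ and $t$ once, at an index of unchanged parity. By (3), $u$ is a minimizer.

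We have $s\le u\le t$ and $u_j\le s_{j+2}$. Repeating this step gives the minimizers $(\min(t_j,s_{j+2r}))_j$, which equal $t$ once $2r\ge d$. It therefore suffices to treat the case

$$s_j\le t_j\le s_{j+2}\quad\text{for all }j. \tag{4}$$

For $z\in\mathbb R$, let $h^z$ equal $h_t$ on $\{x_1\le z\}$ and $h_s$ elsewhere. Let $\tilde h^z$ equal $h_s$ on $\{x_1\le z\}$ and $h_t$ elsewhere. With their limits at $z=\pm\infty$, both families are paths between $h_s$ and $h_t$, and

$$R(h^z)+R(\tilde h^z)=2R_d. \tag{5}$$

The classifier $h^z$ has cut vector $(\mathrm{median}(s_j,z,t_j))_j$, so it lies in $\mathcal I_d^\sigma$.

Let $i=\#\{j:s_j<z\}$ and $l=\#\{j:t_j<z\}$. By (4), $0\le i-l\le2$. A cut vector for $\tilde h^z$ consists of $s_1,\dots,s_i$, then $2-(i-l)$ copies of $z$, then $t_{l+1},\dots,t_d$. So $\tilde h^z\in\mathcal I_{d+2}^\sigma$.

Thus $R(\tilde h^z)\ge R_{d+2}$ and $R(h^z)\ge R_d$. Both claims now follow from (5). ∎

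Lemma 3 is an anti-concentration bound for a difference of two convex functions. Related bounds for Gaussian maxima and their differences are due to Chernozhukov et al. [2015] and Belloni et al. [2024]. From now on, $g=(g_1,\dots,g_N)$ is uniform on $[-1,1]^N$, and $\tau_i=(1-g_i^2)/2$.

**Lemma 3.** *Let $M,M'$ be convex functions on $\mathbb R^N$ whose subgradients lie in the closed convex hull of a bounded set $V$. Put $Z=M-M'$ and $\Lambda=\mathbb E\sup_{v\in V}|\langle g,v\rangle|$. For every $t>0$,*

$$\mathbb E\Big[\mathbb I(|Z(g)|\le t)\sum_i\tau_i\,(\partial_iZ(g))^2\Big]\le8t\Lambda .$$

**Proof of Lemma 3.** Choose a smooth nondecreasing $\phi$ with $|\phi|\le2t$, $\phi'\le1$, and $\phi'=1$ on $[-t,t]$. First suppose that $M$ and $M'$ are smooth. Integration by parts gives $\mathbb E[g_if(g)]=\mathbb E[\tau_i\,\partial_if(g)]$ for smooth $f$. Taking $f=\phi(Z)\partial_iZ$ and summing over $i$,

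$$\mathbb E\Big[\phi'(Z)\sum_i\tau_i(\partial_iZ)^2\Big]=\mathbb E[\phi(Z)\langle g,\nabla Z\rangle]-\mathbb E\Big[\phi(Z)\sum_i\tau_i\,\partial_i^2Z\Big].$$

The first term on the right is at most $4t\Lambda$. By convexity and the same integration by parts, the absolute value of the second is at most

$$2t\,\mathbb E\sum_i\tau_i\,\partial_i^2(M+M')=2t\,\mathbb E\langle g,\nabla M+\nabla M'\rangle\le4t\Lambda .$$

In general, mollify $M$ and $M'$. The functions converge locally uniformly. Their gradients stay in the closed convex hull of $V$ and converge almost everywhere. Dominated convergence preserves the bound on the left side. ∎

In Lemma 4 and in the proof of Theorem 3, we identify a classifier with the indicator of its positive region. We write $P=P_-$ and $Pf=\int f\,dP$. Let $K$ be the closure of $\mathcal H$ in $L^1(P)$, and put

$$\mathcal D=\{h_1-(h_0+h_2)/2:\ h_0,h_1,h_2\in K\}.$$

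**Lemma 4.** *Under the hypothesis of Theorem 3, $K$ is compact, and there is a constant $B$ with the following property. Fix $\beta\in(0,1)$ and put $\delta=\beta/\sqrt N$. For all large $N$, there are random measures $\nu_1,\dots,\nu_N\in\mathcal P$, taking finitely many values and independent of $g$, such that*

*(i) $\mathbb E\sup_{h\in K}|\sum_ig_i\,\nu_ih|\le B\sqrt N$;*

*(ii) with probability at least $1-\beta$, every $D\in\mathcal D$ with $PD^2\ge\delta/2$ satisfies*

$$T(D):=\frac1N\sum_i\tau_i(\nu_iD)^2\ge\frac\delta{16}.$$

**Proof of Lemma 4.** Let $X_i$ be independent with law $P$, and let $\xi_i$ be independent random signs. We use the following standard facts [van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.10]. Countable VC classes are Donsker, and sums of uniformly bounded Donsker classes are Donsker. A countable, uniformly bounded Donsker class $\mathcal G$ containing $0$ is totally bounded in $L^2(P)$. For such a class,

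$$\psi_N(\rho)=\mathbb E\sup_{f\in\mathcal G,\ Pf^2<\rho}\Big|N^{-1/2}\sum_i\xi_if(X_i)\Big|$$

satisfies $\sup_N\psi_N(\infty)<\infty$ and $\lim_{\rho\downarrow0}\limsup_N\psi_N(\rho)=0$.

Let $\mathcal G$ consist of a countable dense subset of $\mathcal H$ together with the elements of $\mathcal D$ formed from it. The facts above apply to $\mathcal G$, so $K$ is compact. Put $B=\sup_N\psi_N(\infty)$.

A sufficiently fine finite net of $K$ generates a finite partition for which $P(D-\bar D)^2\le\delta/8$ for all $D\in\mathcal D$. Here the bar denotes conditional expectation given the partition. Let $\nu_i$ be $P$ conditioned on the cell containing $X_i$, so that $\nu_if=\bar f(X_i)$.

Given their cells, the $X_i$ have laws $\nu_i$. By Jensen's inequality, replacing $f(X_i)$ by $\nu_if$ does not increase $\psi_N(\rho)$. After this replacement, the supremum extends to the closure of $\mathcal G$ by continuity. Since the $g_i$ are symmetric and bounded by $1$, the contraction principle gives (i) [Ledoux and Talagrand, 1991, Theorem 4.4].

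Since $\mathbb E\tau_i=1/3$, we have

$$\mathbb ET(D)=P\bar D^2/3\ge(PD^2-\delta/8)/3. \tag{6}$$

The map $z\mapsto\tau_iz^2$ is $1$-Lipschitz on $[-1,1]$. Symmetrization and contraction [Ledoux and Talagrand, 1991, Theorem 4.12] therefore give

$$\mathbb E\sup_{D\in\mathcal D,\ PD^2<\rho}|T(D)-\mathbb ET(D)|\le4\psi_N(\rho)/\sqrt N . \tag{7}$$

Fix $\rho>0$ with $\limsup_N\psi_N(\rho)<\beta^2/128$. For large $N$, Markov's inequality shows that the supremum in (7) is at most $\delta/16$ with probability at least $1-\beta/2$. By (6), this handles every $D$ with $\delta/2\le PD^2<\rho$.

For $PD^2\ge\rho$, the means in (6) stay bounded away from zero. The deviations tend to zero uniformly in probability, by (7) with $\rho=\infty$. This handles the remaining $D$ with probability tending to one. ∎

## F Proofs

**Proof of Theorem 1.** Fix an integer $q\ge\max(d+1,1/\varepsilon)$, and put $r_m=(3q)^{d+1-m}$ for $1\le m\le d+1$. Apply Lemma 1 with $\ell=(d+1)r_1$. Say that a word has *level* $m$ if it consists of $m$ alternating runs, each of length $r_m$. There are two words of each level, and both words of level $1$ lie in $\mathcal L$.

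Suppose that $\mathcal L$ contained both words of every level. A word of length $d+1$ with $m\le d$ runs is obtained from a word of level $m$ by deleting letters, because $r_m\ge d+1$. A word of length $d+1$ with $d+1$ runs has level $d+1$. So $\mathcal L$ would contain all words of length $d+1$, contradicting $d(\mathcal H)\le d$.

Let $m\ge2$ be the least level containing a word $\omega\notin\mathcal L$. Divide the first $mqr_m$ cells into $m$ consecutive groups of $qr_m$ cells, and give the groups the labels of the runs of $\omega$. Let $k_-$ and $k_+$ count the negative and positive groups. They are positive, sum to $m\le d+1$, and differ by at most one. Let $P_\pm$ be the equal mixture of the uniform laws on the cells labelled $\pm1$.

For (i), reverse the label of any one group. The resulting word has fewer than $m$ runs, each of length at most $3qr_m=r_{m-1}$. It is obtained by deleting letters from a word of level below $m$, so it lies in $\mathcal L$. By Lemma 1, some classifier is wrong throughout that group and correct throughout all the others. Choosing a negative group and then a positive group gives the two error pairs.

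For (ii), suppose that $h$ is correct on a subset of positive measure in at least $r_m$ cells of every group. Lemma 1 then gives $\omega\in\mathcal L$, a contradiction. So in some group, $h$ is wrong almost everywhere on more than a fraction $1-1/q\ge1-\varepsilon$ of the cells. That group has mass $1/k_-$ under $P_-$ or mass $1/k_+$ under $P_+$. ∎

**Proof of Theorem 2.** The error pairs of $\mathcal I_d^\sigma$ form a compact set, so it suffices to treat a Pareto-minimal point $(u,v)$ of their convex hull. There are $a,b\ge0$, not both zero, with $au+bv=R_d$. The point $(u,v)$ is a convex combination of error pairs of minimizers of $R$.

If $ab=0$, these minimizers share one coordinate with $(u,v)$, and one of them is no worse in the other. Both claims then hold. So assume that $a,b>0$, and choose minimizers $h,h'$ with $\mathrm{FPR}(h)\le u\le\mathrm{FPR}(h')$.

The path in Lemma 2(ii) contains a classifier with $\mathrm{FPR}=u$. Its FNR is at most $v$, which proves the second claim.

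For the first claim, take a minimizer over $\mathcal I_{d+2}^\sigma$. Between its consecutive cuts lie $d+1$ possibly empty blocks, of which $k_-$ are labelled negative and $k_+$ positive. Reversing the label of any one block gives a member of $\mathcal I_d^\sigma$.

Some negative block has $P_-$-mass at most $1/k_-$, and some positive block has $P_+$-mass at most $1/k_+$. Therefore

$$R_d-R_{d+2}\le\min\Big(\frac a{k_-},\frac b{k_+}\Big)\le a\varepsilon_-+b\varepsilon_+ , \tag{8}$$

where the last step uses $k_-\varepsilon_-+k_+\varepsilon_+\ge1$.

If $\mathrm{FPR}(h')\le u+\varepsilon_-$, then $h'$ suffices, since $\mathrm{FNR}(h')\le v$. Otherwise, the path in Lemma 2(i) contains a classifier with $\mathrm{FPR}=u+\varepsilon_-$. By (8), its risk is at most $a(u+\varepsilon_-)+b(v+\varepsilon_+)$. Its FNR is thus at most $v+\varepsilon_+$. ∎

**Proof of Corollary 1.** If (2) holds, apply Theorem 2, choosing $\sigma$ so that the larger of $k_-,k_+$ multiplies the larger of $\varepsilon_-,\varepsilon_+$.

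Suppose instead that the left side of (2) is $\lambda<1$. Apply Theorem 1 with $\varepsilon<(1-\lambda)/2$. Since $k_-\varepsilon_-+k_+\varepsilon_+\le\lambda$, we can choose $\theta$ with

$$k_+\varepsilon_++\varepsilon<\theta<1-k_-\varepsilon_--\varepsilon .$$

By Theorem 1(i), the point $(\theta/k_-,(1-\theta)/k_+)$ lies in $\mathrm{conv}\,E(\mathcal H)$. After adding $(\varepsilon_-,\varepsilon_+)$, its coordinates are still strictly below $(1-\varepsilon)/k_-$ and $(1-\varepsilon)/k_+$. By Theorem 1(ii), the shifted point is outside $E(\mathcal H)$. ∎

**Proof of Corollary 2.** For $\mathcal I_d^\sigma$, the expected uniform deviation of the empirical error pairs is $O(\sqrt{d/n})$ [van der Vaart and Wellner, 1996, Sections 2.6 and 2.14]. Taking convex hulls does not increase Hausdorff distance. Hence Theorem 2 gives $r_n(\mathcal I_d^\sigma)\le1/(d+1)+O(\sqrt{d/n})$. The choice $d=\lceil n^{1/3}\rceil$ proves the upper bound.

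For the lower bound, first suppose that $d(\mathcal H)\le n^{1/3}$. Apply Theorem 1 with $d=d(\mathcal H)$, and mix the two classifiers in (i) with weight $k_+/(k_-+k_+)$ on the first. The mixed error pair is at distance at least $1/(d+1)-\varepsilon$ from $E(\mathcal H)$. Its empirical version lies in $\mathrm{conv}\,\hat E_n(\mathcal H)$, and each coordinate has standard deviation at most $1/(2\sqrt n)$. Letting $\varepsilon\to0$,

$$r_n(\mathcal H)\ge(n^{1/3}+1)^{-1}-n^{-1/2}\ge n^{-1/3}/8 .$$

Otherwise, $\mathcal H$ realizes every labelling of $m=\lceil n^{1/3}\rceil$ disjoint sets of positive measure. Let $P_-=P_+$ give each of them mass $1/m$. Then $E(\mathcal H)\subseteq\{u+v\ge1\}$.

Let $U_j$ be the difference between the two sample counts in the $j$th set. Labelling each set by majority gives an empirical error pair with $u+v=1-\sum_j|U_j|/(2n)$.

Each $U_j$ is a sum of independent centred variables bounded by $1$, with total variance $s^2\ge n/m\ge1$. Hence $\mathbb EU_j^4\le3s^4+s^2\le4s^4$, and Hölder's inequality gives $\mathbb E|U_j|\ge s/2$. It follows that

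$$r_n(\mathcal H)\ge\frac1{4n}\sum_j\mathbb E|U_j|\ge\frac18\sqrt{\frac mn}\ge\frac18\,n^{-1/3}.\qquad∎$$

**Proof of Theorem 3.** The argument compares two bounds on the second differences of the convexified ROC curve. Concavity makes most of them small. Under a random perturbation, they are rarely that small when all three points involved are attained by classifiers.

For a finite nonzero measure $Q\ll P$, define

$$W(Q)=\{Ph:\ h\text{ maximizes }(1-w)Qh-wPh\text{ over }K\text{ for some }w\in[0,1]\}.$$

The set in the theorem is contained in $W(P_+)$, and rescaling $Q$ does not change $W(Q)$. We write $|\cdot|$ for Lebesgue measure on the line.

*Step 1: reduction to continuity points.* Since $K\times[0,1]$ is compact, the map $W$ has closed graph. Thus $W(Q)$ is compact, and any open set containing it also contains $W(Q')$ for $Q'$ near $Q$. In particular, $|W(Q')\setminus W(Q)|\to0$ as $Q'\to Q$.

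The function $Q\mapsto|W(Q)|$ is therefore upper semicontinuous on $\mathcal P$. By Baire's theorem, its continuity points form a dense $G_\delta$ set. We show that it vanishes at each of them.

Suppose that $Q$ is a continuity point with $|W(Q)|>0$. Then also $|W(Q)\setminus W(Q')|\to0$ as $Q'\to Q$. Let $[\alpha_0,\alpha_1]$ be the convex hull of $\{Ph:h\in K\}$. Choose a compact interval $J\subset(\alpha_0,\alpha_1)$ such that $A=W(Q)\cap J$ has measure $c>0$. Then choose $\varepsilon\in(0,1/2)$ such that $|A\setminus W(Q')|\le c/10$ whenever $Q'\in\mathcal P$ is within $2\varepsilon$ of $Q$.

For all small $\delta$, continuity of translations in $L^1$ gives $|A\setminus(A\pm\delta)|\le c/10$. For each such $Q'$, it follows that

$$\big|\{\alpha\in J:\ \alpha-\delta,\ \alpha,\ \alpha+\delta\in W(Q')\}\big|\ge c/2. \tag{9}$$

*Step 2: many small second differences.* Fix $\beta\in(0,1)$. Take $N$ large, with $\delta=\beta/\sqrt N$ and $\nu_1,\dots,\nu_N$ as in Lemma 4. Let $\Omega$ be the event in Lemma 4(ii). For $g\in\mathbb R^N$ and $\alpha\in[\alpha_0,\alpha_1]$, put

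$$Q_g=Q+\frac\varepsilon N\sum_i(1+g_i)\nu_i,\qquad M_\alpha(g)=\sup\{Q_gf:\ f\in\mathrm{conv}\,K,\ Pf=\alpha\}.$$

For $g\in[-1,1]^N$, the measure $Q_g$ is positive with mass at most $2$. Its normalization is within $2\varepsilon$ of $Q$, so (9) applies to $Q_g$.

For these $g$, the function $\alpha\mapsto M_\alpha(g)$ is concave with values in $[0,2]$. It is therefore $L$-Lipschitz on a fixed neighbourhood of $J$, where $L$ depends only on $J,\alpha_0,\alpha_1$. Define

$$Z_\alpha=M_\alpha-\tfrac12(M_{\alpha-\delta}+M_{\alpha+\delta})\ge0 .$$

In the integral of $Z_\alpha$ over $J$, everything cancels except two boundary terms, each at most $L\delta^2/2$ in absolute value. With $t=4L\delta^2/c$, we thus have $|\{\alpha\in J:Z_\alpha>t\}|\le c/4$.

Now let $g$ be uniform on the cube. Let $G_\alpha$ be the event that $Z_\alpha\le t$ and $\alpha-\delta,\alpha,\alpha+\delta\in W(Q_g)$. These events are jointly measurable in $\alpha$ and the randomness, because $W$ has closed graph. By (9) and Fubini's theorem,

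$$\int_J\mathbb P(G_\alpha\cap\Omega)\,d\alpha\ge(1-\beta)\,c/4. \tag{10}$$

*Step 3: small second differences are unlikely.* Fix $\alpha\in J$ and condition on the $\nu_i$. The functions $M_{\alpha-\delta},M_\alpha,M_{\alpha+\delta}$ are convex in $g$, hence differentiable almost everywhere. Their subgradients lie in the closed convex hull of

$$V=\{(\varepsilon/N)(\nu_ih)_{i\le N}:h\in K\}.$$

On $G_\alpha$, there are weighted solutions $h_0,h_1,h_2\in K$ with false positive rates $\alpha-\delta,\alpha,\alpha+\delta$. These rates exceed $\alpha_0$, so the corresponding weights satisfy $w<1$. The three classifiers therefore attain the suprema defining $M_{\alpha-\delta},M_\alpha,M_{\alpha+\delta}$.

Each maximizer supplies a subgradient. So, almost surely on $G_\alpha$,

$$\partial_iZ_\alpha=(\varepsilon/N)\,\nu_iD,\qquad D=h_1-(h_0+h_2)/2 .$$

The $h_j$ take only the values $0$ and $1$, so $|D|=1/2$ wherever $h_0\ne h_2$. Hence $PD^2\ge P(h_0\ne h_2)/4\ge\delta/2$. Almost surely on $G_\alpha\cap\Omega$, we obtain

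$$\sum_i\tau_i(\partial_iZ_\alpha)^2=\frac{\varepsilon^2}N\,T(D)\ge\frac{\varepsilon^2\delta}{16N}.$$

Apply Lemma 3 conditionally on the $\nu_i$, and then average using Lemma 4(i). This gives

$$\frac{\varepsilon^2\delta}{16N}\,\mathbb P(G_\alpha\cap\Omega)\le\frac{8t\varepsilon B}{\sqrt N},\qquad\text{that is,}\qquad\mathbb P(G_\alpha\cap\Omega)\le\frac{512\,LB}{c\,\varepsilon}\,\beta .$$

The constants $L,B,c,\varepsilon$ do not depend on $\beta$. For small $\beta$, this contradicts (10). ∎
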